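# Round Complexity of Unit-Step Top-K Federated Q-Learning without Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Q-learning can save bandwidth by sending only the $K$ largest entries of each update. Beikmohammadi, Khirirat and Magnússon measure such a compressor by a sup-norm contraction parameter $\alpha$ and run it with an error-feedback memory. We ask what $\alpha$ guarantees without the memory. We take unit step sizes, one local epoch and noise-free Bellman updates, as on a deterministic MDP with any number of agents. For discount factor $\gamma$, the answer is governed by
$$\kappa=\frac{\gamma(1-\alpha)}{\alpha(1-\gamma)}.$$
If a sparsifier is $\alpha$-contractive along the run, the error halves within $O(S^{\lfloor\kappa\rfloor})$ rounds on every MDP with $S$ states. The constant depends only on $\alpha$ and $\gamma$. For every non-integer $\kappa>1$ and all $\gamma$ close enough to 1, Top-$K$ attains this order on deterministic MDPs with at least $S$ actions. It does so whichever fixed fraction in $(0,1)$ of the table is transmitted. Thus sending the largest 99% of the entries can be slower than sending 1% of them cyclically, by an arbitrarily high power of $S$.

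**Keywords:** Federated Reinforcement Learning · Direct Compression · Top-$K$ Sparsification · Lower Bounds

## 1 Introduction

In federated reinforcement learning, several agents improve a shared Q-table by sending updates to a server. Each update is as large as the table, so it is natural to compress it.

The CompFedRL algorithm of Beikmohammadi, Khirirat and Magnússon [1] does this in two ways. Unbiased compressors are applied directly. Biased compressors, such as Top-$K$, are combined with error feedback, which makes every agent store a second table. To suit the Bellman operator, [1] defines a biased compressor by the sup-norm inequality
$$\|\mathsf{Compress}(v)-v\|_\infty\le(1-\alpha)\|v\|_\infty .$$
Both theorems of [1] bound the error by a geometric term, whose rate is independent of the table size, plus terms that do not vanish.

A natural improvement would extend the direct-compression guarantee to biased compressors. This would remove the memory and the error term that comes with it. The prospects look best on deterministic MDPs. There all agents compute the same update, and a directly sparsified step never increases the error.

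We determine how far this extension can go for unit step sizes and one local epoch. The non-vanishing terms do disappear. However, a size-independent rate is guaranteed only when $\alpha>\gamma$. Below that threshold, the compression quality enters the *exponent* of the number of states.

**Contributions.** The results below assume unit step sizes, one local epoch and noise-free updates.

- **An upper bound for every contractive sparsifier.** If each round is $\alpha$-contractive, the error halves within $O_{\alpha,\gamma}(S^{\lfloor\kappa\rfloor})$ rounds. This holds for any initial table and any number of actions (Theorem 1).
- **A lower bound for Top-$K$.** Let $K$ be a fixed fraction of the table and let there be at least $S$ actions. Suppose $n=\lfloor(1-100(1-\alpha))\kappa\rfloor\ge1$. We construct deterministic MDPs on which Top-$K$, started from zero, stays $\alpha$-contractive for $\Omega(S^n)$ rounds without halving the error (Theorem 2).
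- **The exact exponent.** In that regime, the bounds match for every non-integer $\kappa>1$ once $\gamma$ is close enough to 1. For all $\alpha\ge1/2$ and $\kappa\ge400$, the exponent is of order $\kappa$ (Corollary 1).

## 2 Related Work

### 2.1 Single-agent RL Algorithms

Without noise, a directly sparsified update is a step of asynchronous value iteration [2]. Rates are known when the updated entries are sampled at random [11]. Choosing entries by the size of their residuals is the idea of prioritized sweeping [8]. Li and Littman [6] proved that it converges, but gave no rate. For policy evaluation, every exact asynchronous update decreases a weighted sum of absolute residuals [14]. We treat control, where a state's value is a maximum over actions.

Three ideas in our proofs come from earlier work.

- Tracing a value back to its last update is standard for asynchronous iterations [2].
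- Making a greedy rule repeat nested subcomputations underlies the exponential examples for Dijkstra's algorithm with negative weights [5] and for policy iteration [4].
- Trading an initial table for shaped rewards is due to Wiewiora [12].

### 2.2 Distributed and Federated RL Algorithms

Woo, Joshi and Chi [13] proved a linear speedup for uncompressed federated Q-learning. Salgia and Chi [9] showed that intermittent-communication Q-learning needs about $1/(1-\gamma)$ rounds to obtain any speedup. They matched this with a quantized, variance-reduced method. Their obstruction is statistical. Ours arises without noise and is caused by the choice of transmitted entries.

### 2.3 Communication-Efficient Learning Algorithms

In strongly convex optimization, direct Top-$K$ compression converges linearly for one worker and can diverge for heterogeneous workers [3]. Error feedback is the usual remedy [10].

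Apart from [1], the closest work is that of Mitra, Pappas and Hassani [7]. They analyze TD learning with error feedback and Euclidean-contractive compressors. They also prove convergence without error feedback under a restrictive condition on the compression level. The analogous small-error condition here is $\kappa<1$. To our knowledge, the dependence on $\alpha$ beyond that range has not been determined before.

### 2.4 Notation

We write $\|\cdot\|$ for the sup norm and $[p,q]$ for the integers from $p$ to $q$. Throughout,
$$H=\frac1{1-\gamma},\qquad \theta=1-\alpha,\qquad \kappa=\frac{\gamma\theta H}{\alpha}.$$

## 3 Preliminaries and Background

An MDP has $S$ states, $A$ actions, a transition kernel $P$, rewards $r(s,a)\in[-1,1]$ and a discount factor $\gamma\in(0,1)$. A Q-table has $d=SA$ *entries*, and its state values are $V(s)=\max_aQ(s,a)$. The Bellman operator
$$\mathcal TQ(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')$$
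is a $\gamma$-contraction with fixed point $Q^\star$.

A generative model gives each agent one sampled next state per entry. If the transitions are deterministic, every agent's empirical Bellman operator equals $\mathcal T$.

## 4 CompFedRL without Error Feedback

In the direct branch of CompFedRL, each agent runs local Q-learning epochs with learning rate $\eta$. It compresses the difference between its table and the server's. The server then adds $\beta$ times the average message.

We take one local epoch and $\eta=\beta=1$. One epoch and $\eta=1$ are the choices singled out after both corollaries of [1], and $\beta=1$ then minimizes the geometric factor there. On a deterministic MDP, with a common tie-breaking rule, the server's table satisfies
$$Q_{t+1}=Q_t+\mathsf{Compress}(u_t),\qquad u_t=\mathcal TQ_t-Q_t, \tag{1}$$
for any number of agents. We call $u_t$ the *residual*. Round $t$ leads from time $t$ to time $t+1$.

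### 4.1 Compression Options

**Definition 1 (Sparsifier).** A sparsifier keeps some entries of its input and sets the others to zero. The kept entries are said to be *updated*, and they may be chosen in any way in each round. Top-$K$ keeps $K$ entries of largest absolute value.

**Definition 2 (Contractive round).** Let $e_t=u_t-\mathsf{Compress}(u_t)$ and $\alpha\in(0,1]$. Round $t$ is *$\alpha$-contractive* if $\|e_t\|\le(1-\alpha)\|u_t\|$.

This is the BiasedComp inequality of [1, Definition 2], imposed on the vectors that the algorithm meets. Top-$K$ satisfies it only in this input-dependent sense. By [1, Lemma 2], its value of $1-\alpha$ is the ratio of the $(K+1)$-st largest magnitude to the largest.

## 5 Convergence Analysis

All proofs are in Appendix A.

### 5.1 Upper Bound for Contractive Sparsifiers

**Theorem 1.** *For all $\alpha\in(0,1]$ and $\gamma\in(0,1)$ there is an integer $C=C(\alpha,\gamma)$ with the following property. Run (1) with a sparsifier on any MDP, from any $Q_0$. If rounds $0,\dots,T-1$ are $\alpha$-contractive, then*
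$$\|Q_T-Q^\star\|\le 2^{-\lfloor T/N\rfloor}\|Q_0-Q^\star\|,\qquad N=C\,S^{\lfloor\kappa\rfloor}.$$

**Discussion of Theorem 1.** First, the bound has no error floor and does not involve $A$. It allows stochastic transitions, provided that $\mathcal T$ is evaluated exactly.

Second, $\kappa/\gamma$ is the ratio that appears in the compression term of [1, Theorem 2]. There it is an additive error, and here it is an exponent.

Third, the rate is independent of the size when $\kappa<1$, that is, when $\alpha>\gamma$. This threshold is exact for every $\gamma$. Take the path $s_{S-1}\to\dots\to s_1\to s_0$, where $s_0$ is absorbing with reward 0. Give $s_1$ reward 1 and the remaining states reward $1-\gamma$. From $Q_0=0$, Top-1 updates $s_1,s_2,\dots$ in turn. Each round sends a residual of 1 and drops residuals of at most $1-\gamma$. So the run is $\gamma$-contractive, and the error is still 1 at time $S-2$.

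### 5.2 Lower Bound for Top-K

**Theorem 2.** *Let $\alpha,\gamma\in(0,1)$ satisfy $n:=\lfloor(1-100\theta)\kappa\rfloor\ge1$. Given $S$, $A$ and $K$, put*
$$m=\min\Big\{A,\ \frac KA,\ S-\frac KA\Big\},\qquad B=\Big\lfloor\frac{m}{8nH\ln H}\Big\rfloor,$$
*and suppose $B\ge2$. There is a deterministic MDP with $S$ states, $A$ actions, rewards in $[-1,1]$ and $\|Q^\star\|\le1$ on which the following holds. When (1) is run with Top-$K$ from $Q_0=0$, under any tie-breaking, the first $B^n$ rounds are $\alpha$-contractive and*
$$\|Q_t-Q^\star\|\ge0.89\qquad\text{for all }t\le B^n .$$

**Discussion of Theorem 2.** First, very little needs to be discarded. Take $\alpha=0.995$, $S=A=\lceil H^3\rceil$ and $K=\lceil0.99d\rceil$, with $H$ large. Each round sends 99% of the entries and has relative error at most 0.5%. Halving the error still takes $H^{\Omega(H)}$ rounds, which is superpolynomial in $S$, $A$ and $H$ jointly.

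Second, the selection rule is the cause. Sending any $K$ entries per round in cyclic order contracts the error by $\gamma$ in every sweep. It therefore halves the error within $\lceil d/K\rceil\lceil H\ln2\rceil$ rounds.

To compare the two theorems, consider Top-$K$ on deterministic MDPs with given $S$, $A$ and $\gamma$. Let $T_{1/2}$ be the largest $T$ such that some run has $T$ initial $\alpha$-contractive rounds and $\|Q_T-Q^\star\|>\frac12\|Q_0-Q^\star\|$.

**Corollary 1.** *Fix $\alpha,\gamma,\nu\in(0,1)$. Let $S\to\infty$ with $A\ge S$ and $K=\lceil\nu SA\rceil$.*

1. *If $\kappa>1$ and $100(1-\alpha)\kappa\le\kappa-\lfloor\kappa\rfloor$, then*
$$T_{1/2}=\Theta\big(S^{\lfloor\kappa\rfloor}\big).$$
*For each non-integer $\kappa>1$, this condition holds for all $\gamma$ close enough to 1.*
2. *If $\alpha\ge1/2$ and $\kappa\ge400$, then $T_{1/2}=\Omega(S^{\lfloor\kappa/400\rfloor})$ and $T_{1/2}=O(S^{\lfloor\kappa\rfloor})$.*

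### 5.3 When Direct Compression Is Fast

The hard instances raise some entries and lower others in the same round. Two conditions that prevent this also remove the large exponent.

**Proposition 1.** *Run (1) with Top-$K$.*

1. *If $\mathcal TQ_0\ge Q_0$, the error halves within $7Hd/K$ rounds.*
2. *If $K=1$ and all rounds are $\alpha$-contractive, the error halves within $4Hd\,(1+\alpha^{-1}\ln 4H)$ rounds.*

Part 1 covers the pessimistic table $Q_0\equiv-H$, which is a simple remedy in the noise-free setting. Part 2 shows that, at fixed $\alpha$ and $\gamma$, one-entry-at-a-time prioritized sweeping needs only $O(d)$ rounds. The large exponents are thus a property of sending several entries together.

## 6 Conclusion

With unit steps and exact Bellman updates, sup-norm contractivity makes direct sparsification converge within $O(S^{\lfloor\kappa\rfloor})$ rounds per halving. Top-$K$ attains this order in the regime of Corollary 1(1). Hence the size-independent rates of [1] cannot in general be extended to directly applied biased compressors when $\alpha\le\gamma$.

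The lower bound concerns iteration (1) and uses many actions. It does not cover smaller step sizes or error feedback. For $\alpha$ bounded away from 1, we have not determined the exact exponent.

## A Proof of Main Results

Auxiliary symbols are local to each proof.

### A.1 Useful Lemmas

Consider a run of (1) with a sparsifier. A *window* $[p,q]$ is an interval of times. It contains rounds $p,\dots,q-1$ and has length $q-p$. Its *oscillation* is $\max_{a,b\in[p,q]}\|V_a-V_b\|$.

**Lemma 1.** *The error $\Delta_t=\|Q_t-Q^\star\|$ is nonincreasing, and*
$$\Delta_t/H\le\|u_t\|\le2\Delta_t,\qquad \|u_{t+1}\|\le\gamma\|V_{t+1}-V_t\|+\|e_t\|.$$

*Proof.* Each entry of $Q_{t+1}$ equals the corresponding entry of $Q_t$ or of $\mathcal TQ_t$, so the error cannot grow. The bounds on $\|u_t\|$ follow from $\|\mathcal TQ_t-Q^\star\|\le\gamma\Delta_t$. Finally, $u_{t+1}=\mathcal TQ_{t+1}-\mathcal TQ_t+e_t$. ∎

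The next lemma is the source of the exponent. After a stretch of small compression errors, a rise followed by a fall must be smaller than the oscillation of the window. Nothing is assumed about the later errors.

**Lemma 2.** *Let $\Omega,E>0$ and $k\ge1$. Suppose $[p,q]$ has oscillation at most $\Omega$, and $\|e_t\|\le E$ for $p\le t<p+k$. Then, for $p+k\le a\le b\le c\le q$ and every state $s$,*
$$|V_b(s)-V_a(s)|\le EH+\gamma^k\Omega, \tag{2}$$
$$\min\{V_b(s)-V_a(s),\ V_b(s)-V_c(s)\}\le\Big(\frac1\Omega+\frac1{EH}\Big)^{-1}+\gamma^k\Omega. \tag{3}$$

*Proof.* Shift time so that $p=0$. For each time $a\ge1$ and entry $j$ there is a time $a'$ with
$$\min(a,k)-1\le a'<a,\qquad |Q_a(j)-\mathcal TQ_{a'}(j)|\le E. \tag{4}$$
If $a\le k$, take $a'=a-1$. If $a>k$, take the last round in $[k,a-1]$ that updates $j$, or $a'=k-1$ if there is none.

For (2), we show by induction on $a$ that
$$\|V_b-V_a\|\le EH+\gamma^{\min(a,k)}\Omega\qquad\text{for all }b\in[a,q].$$
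The case $a=0$ is clear. For $a\ge1$, each entry $j$ satisfies either $Q_b(j)=Q_a(j)$, or $Q_b(j)=\mathcal TQ_{b'}(j)$ for some $b'\in[a,b-1]$. In the second case, (4) gives
$$|Q_b(j)-Q_a(j)|\le\gamma\|V_{b'}-V_{a'}\|+E.$$
The induction hypothesis and $\gamma EH+E=EH$ complete the step.

For (3), put $w=\Omega/(\Omega+EH)$ and $\rho=(1-w)\Omega=wEH$. Thus $\rho$ is the first term on the right of (3). Define
$$\Phi_{a,b,c}=V_b-wV_a-(1-w)V_c .$$
The left side of (3) is at most $\Phi_{a,b,c}(s)$. We show by induction on $a$ that
$$\Phi_{a,b,c}(s)\le\rho+\gamma^{\min(a,k)}\Omega\qquad\text{for all }s\text{ and }a\le b\le c\le q.$$
The case $a=0$ is clear. For $a\ge1$, let $j$ be an entry of state $s$ with $Q_b(j)=V_b(s)$.

If no round in $[a,b-1]$ updates $j$, then $V_a(s)\ge V_b(s)$. Hence $\Phi_{a,b,c}(s)\le(1-w)\Omega=\rho$.

Otherwise, let $b'$ and $c'$ be the last rounds before $b$ and $c$ that update $j$. With $a'$ from (4), we have $a'<b'\le c'$ and
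$$V_b(s)=\mathcal TQ_{b'}(j),\qquad V_c(s)\ge\mathcal TQ_{c'}(j),\qquad V_a(s)\ge\mathcal TQ_{a'}(j)-E.$$
The rewards cancel in $\Phi$, so
$$\Phi_{a,b,c}(s)\le\gamma\sum_{s'}P(s'\mid j)\,\Phi_{a',b',c'}(s')+wE\le\gamma\rho+\gamma^{\min(a,k)}\Omega+(1-\gamma)\rho .\qquad∎$$

**Lemma 3.** *Let $f$ be a real sequence on a finite interval, with $\max f-\min f\le\Omega$. Suppose $\min\{f(b)-f(a),f(b)-f(c)\}\le\rho$ whenever $a\le b\le c$. For any $\delta>0$, at most $2\Omega/\delta$ cuts divide the interval into pieces on which $f$ varies by at most $\rho+\delta$.*

*Proof.* Let $t^*$ minimize $f$. Put $g(t)=\min_{a\le t}f(a)$ for $t\le t^*$, and $g(t)=\min_{c\ge t}f(c)$ for $t\ge t^*$. The hypothesis, with $t^*$ as one endpoint, gives $0\le f-g\le\rho$.

The integer sequence $\lfloor(g(t)-f(t^*))/\delta\rfloor$ is nonincreasing up to $t^*$ and nondecreasing afterwards. Its values lie between 0 and $\Omega/\delta$. Cut wherever it changes. ∎

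### A.2 Proof of Theorem 1

The case $\alpha=1$ is value iteration, so let $\alpha<1$. Continue the run after time $T$ without compression. Every round is then $\alpha$-contractive.

Put $n=\lfloor\kappa\rfloor$. Choose $\xi\in(1,2]$ and then an integer $k$ such that
$$\xi^{2n+3}\kappa\le n+1,\qquad 2\gamma^k\le(\xi-1)\theta,\qquad 4H\theta^k<1-1/\xi .$$
Define
$$x_i=\frac{\xi^{2i+2}\,\theta H}{i+1},\qquad i\in[0,n].$$
A *$U$-quiet block* consists of $k$ consecutive rounds with $\|u_t\|<U$.

**Claim.** *For each $i\in[0,n]$ there is a constant $C_i=C_i(\alpha,\gamma)$ such that, for every $U>0$, a window has length at most $C_iS^{n-i}$ if*

- *its residuals have norm at most $4HU$,*
- *its oscillation is at most $x_iU$, and*
- *it contains no $U$-quiet block.*

We use downward induction on $i$. Call the window $[p,q]$.

*Base case $i=n$.* We have $\gamma x_n/\alpha\le1/\xi$. Lemma 1 gives $\|u_{t+1}\|\le\gamma x_nU+\theta\|u_t\|$ within the window. Therefore
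$$\|u_t\|\le U/\xi+4H\theta^{t-p}U<U\qquad\text{for }t\in[p+k,q].$$
Since there is no $U$-quiet block, the length is less than $2k$.

*Step from $i+1$ to $i$.* Put $U_j=\xi^jU$. Let $t_j$ be the first time at which a $U_j$-quiet block inside the window ends, or $q$ if there is none. Then $q=t_0\ge t_1\ge\cdots$. If $J$ is the least integer with $\xi^J>4H$, then $t_J\le p+k$.

Fix $j<J$ with $t_{j+1}<t_j$. The window $[t_{j+1},t_j-1]$ contains no $U_j$-quiet block, and it directly follows a $U_{j+1}$-quiet block. Apply (3) on $[t_{j+1}-k,q]$ with $E=\theta\xi U_j$ and $\Omega=x_iU_j$. We have
$$\Big(\frac1{x_i}+\frac1{\xi\theta H}\Big)^{-1}\le\frac{x_{i+1}}{\xi^2},\qquad x_i\le\frac{2x_{i+1}}{\xi^2}.$$
So the right side of (3) is at most $\rho:=x_{i+1}U_j/\xi$, and $\Omega\le2\rho$.

Apply Lemma 3 to each of the $S$ state values, with $\delta=(\xi-1)\rho$. This divides $[t_{j+1},t_j-1]$ into at most $1+4S/(\xi-1)$ windows of oscillation at most $x_{i+1}U_j$. Each satisfies the hypotheses of the claim for $i+1$ and $U_j$. Hence
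$$t_j-t_{j+1}\le\Big(1+\frac{4S}{\xi-1}\Big)\big(C_{i+1}S^{n-i-1}+1\big).$$
Summing over $j<J$ proves the claim.

Now suppose a $\xi U$-quiet block starts at time $p$. By Lemma 1, $\Delta_t\le\xi HU$ for all $t\ge p$. So all later residuals and oscillations are at most $2\xi HU\le4HU$. By (2), every window starting at $p+k$ has oscillation at most
$$\xi\theta HU+2\gamma^k\xi HU\le x_0U.$$
By the claim for $i=0$, a $U$-quiet block ends at most $C_0S^n+1$ rounds after time $p+k$.

Finally, let the error at some time be $\Delta>0$. The next $k$ rounds form a $3\Delta$-quiet block. Applying the last paragraph $\lceil\log_\xi6H\rceil$ times yields a round with $\|u_t\|<\Delta/(2H)$. Then $\Delta_t\le\Delta/2$ by Lemma 1. This takes at most $CS^n$ rounds, with $C$ depending only on $\alpha$ and $\gamma$. ∎

### A.3 Proof of Theorem 2

The MDP has $n$ levels of $B$ *cells*. A cell stores a pulse of height about $H/i$ at level $i$, spread over a long chain so that its residuals are only about 1. Releasing one cell produces a pulse that reloads all $B$ cells of the next level. Auxiliary entries occupy the remaining Top-$K$ slots, so cells are released one at a time.

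We first use unnormalized rewards and a nonzero initial table. Step 6 removes both features.

#### Step 1: Constants

Since $n\ge1$, we have $\theta<1/100$ and
$$\frac1H\le\frac nH\le\frac{\theta(1-100\theta)}{1-\theta}\le\min\Big\{\theta,\frac1{390}\Big\}.$$
Put $\zeta=40n/H<0.11$ and $\sigma_j=H(1-\gamma^j)=1+\gamma+\dots+\gamma^{j-1}$. Let $Z_1=(1-\zeta)H$ and $D_0=\gamma^{-4}Z_1\le H$. For $i\in[1,n]$ define
$$k_i=1+\min\{j\ge1:\gamma^jZ_i\le\sigma_j\},\qquad D_i=\gamma^{k_i}Z_i,\qquad Z_{i+1}=\gamma^4D_i .$$
Both $Z_i$ and $D_i$ decrease with $i$. Minimality gives
$$\gamma^{k_i-2}>\frac H{H+Z_i}>\frac12 .$$
So $y_i=H/Z_i$ satisfies $y_1\le1+2\zeta$ and $y_{i+1}\le\gamma^{-6}(y_i+1)$. It follows that
$$y_i\le\frac{i+2\zeta}{1-6n/H}\qquad\text{for }i\le n+1.$$
In particular $y_{n+1}\le3n$. Thus every $Z_i$ is at least 130, and every $k_i$ is at least 3. Also,
$$y_n\le\frac{n(1+80\theta)}{1-6\theta}\le\frac n{1-86\theta}\le\alpha\kappa=\gamma\theta H.$$
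This says that
$$1/\gamma\le\theta Z_n. \tag{5}$$

Let $L$ be the least integer with $\gamma^L\le\zeta/3$. Put $R=L+3$ and $h_i=L-k_i$. Then
$$Z_i\le\sigma_{h_i}\ \ (i\in[1,n]),\qquad \gamma^RD_i\ge4\ \ (i\in[0,n]),\qquad R\le H\ln H. \tag{6}$$
The first inequality follows from $\gamma^{h_i}\le2\gamma^{-2}\zeta/3\le\zeta$, and it implies $R>h_i\ge130$. The second follows from $\gamma^RD_n=\gamma^{L-1}Z_{n+1}>\zeta H/(9n)=40/9$. The third follows from $L-1\le H\ln(3/\zeta)\le H\ln H-2H$.

For $i\in[1,n]$ and $b\in[1,B]$, choose *priorities*
$$1<q_{i,b}<p_{i,b}<1/\gamma$$
such that $p_{i,b}<q_{i',b'}$ whenever $(i,b)$ precedes $(i',b')$ lexicographically.

#### Step 2: The MDP

An entry *reads* the state to which its action leads. Rewards are zero unless stated. There is a sink state, and a dump state that no entry reads. Every action not specified below is *idle*: it has reward zero and reads the sink.

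**Lines.** For $i\in[0,n]$ there are states $\ell_{i,1},\dots,\ell_{i,R}$. For $\tau\ge2$, one action of $\ell_{i,\tau}$ reads $\ell_{i,\tau-1}$.

**Chains.** A chain of length $N$ has its own states $s_1,\dots,s_N$ and entries $x_1,\dots,x_N$. Entry $x_j$ reads $s_j$. For $j<N$, it is an action of $s_{j+1}$. Unless stated otherwise, $x_N$ is an action of the dump state.

A chain of level $i\ge1$ has a *profile* $(c_1,\dots,c_N)$, with $0\le c_j\le Z_i$. For each $c_j>0$ it has a *loader*. This is an action of $s_j$ that reads $\ell_{i-1,3}$ and has reward $(c_j-Z_i)/\gamma$.

There is also one *starter* chain, of length $R$, with no loaders.

**Cells.** For cell $(i,b)$, abbreviate $Z_i,D_i,h_i,k_i,p_{i,b},q_{i,b}$ to $Z,D,h,k,p,q$. Define
$$z_1=p,\qquad z_j=\min\{\sigma_j,Z\}\quad(j\ge2),$$
$$z'_1=\gamma Z-q,\qquad z'_j=\max\{\gamma^jZ-\sigma_j,\ q\}\quad(2\le j<k),\qquad z'_k=0 .$$
Note that $z_j=Z$ for $j\ge h$, and $z'_{k-1}=q$. The cell consists of three chains of level $i$:

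- a *short* chain with profile $(z_1,\dots,z_{h-1})$;
- a *long* chain with profile $(z_1,\dots,z_{2R-4})$;
- a *main* chain with profile $(z_1,\dots,z_h,z'_1,\dots,z'_k)$, whose last entry $x_L$ is an action of $\ell_{i,1}$.

The main chain will emit the pulse. The short chain equalizes the number of updates, and the long chain keeps the largest residual high.

**Clocks.** Let $M_i$ be the number of loaders of level $i$, and let $M_{n+1}=0$. For $i\in[0,n]$ put
$$\big(v(i,1),\dots,v(i,R)\big)=(0,\ 0,\ M_{i+1},\ 2M_{i+1},\ 3,\dots,3,\ 2).$$
Let $\mathcal G$ be the set of values of $v$, and let $G=|\mathcal G|\le2n+3$.

For $g\in\mathcal G$, set $W_g(i,1)=2$ and $W_g(i,R)=0$. For $\tau=3,\dots,R$ in turn, choose $W_g(i,\tau-1)\in\{2,4\}$ so that
$$W_g(i,\tau-1)\ne W_g(i,\tau-2)\iff v(i,\tau)\le g. \tag{7}$$
There is a clock state $w_g$ for each $g\in\mathcal G$. For each $(i,\tau)$ it has an action called the *tap* $(g,i,\tau)$. This tap reads $\ell_{i,\tau}$ and has reward $W_g(i,\tau)-\gamma^\tau D_i$.

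**Fillers.** There are $F=K-2G-3$ filler entries, placed in $\lceil F/A\rceil$ states that no entry reads. Filler $f\in[1,F]$ reads $w_g$, where $g$ is the largest element of $\mathcal G$ less than $f$.

**Size.** Call all the states above, except those holding fillers, the *core*. The number of core states is at most
$$4nBR+(n+2)R+2n+5\le8nBR-1\le m-1.$$
So the core and the filler states together number at most $m+K/A\le S$. Any remaining states have only idle actions. Each core state has fewer than $8nBR\le A$ specified actions, so it has an idle one. Since $K\ge m^2\ge(8nBR)^2$ and $M_i\le4BR$, we have $F\ge\max v$.

By (6), all rewards lie in $[-H,0]$. Every state has a zero-reward action. Hence $V^\star=0$ and $Q^\star=r$. We say that an entry is *at rest* when it equals its reward.

#### Step 3: Residuals of a loaded cell

A cell is *loaded* if its chain entries equal their profiles and its loaders are at rest. Idle entries will always equal zero after the first round. The residual of $x_j$ in a loaded cell is then $\gamma c_{j-1}-c_j$, where $c_0=0$.

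The first entries of the three chains have residual $-p$. Entry $x_{h+1}$ of the main chain has residual $q$. We call these four entries *triggers*. Every other residual in the cell has magnitude at most 1, for the following reasons.

- For $j\ge2$, we have $z_{j-1}\le z_j\le\gamma z_{j-1}+1$. This uses $\sigma_j=\gamma\sigma_{j-1}+1$ and $Z\le H$.
- For $2\le j<k$, we have $\gamma z'_{j-1}-1\le z'_j\le z'_{j-1}\le H$.
- The last entry of the main chain has residual $\gamma q<1$.

#### Step 4: One episode

Call a table *ready of type $i$* if it has the following form.

- (a) The last entry of one main chain of level $i$ equals $D_i$. This is the *pulse* at $\ell_{i,1}$.
- (b) The last $R$ entries of the long chain of the same cell equal $Z_i$.
- (c) Some set of other cells, all of level at most $i$, is loaded.
- (d) For some $i^-$, every tap $(g,i^-,R)$ equals 0, and every filler reading $w_g$ equals $\gamma W_g(i^-,R-1)$.
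- (e) All other entries are at rest.

The next $R$ rounds, numbered $\tau=1,\dots,R$, form an *episode*. The *top cell* is the lexicographically largest cell that is loaded after round 4. We assume that there is one, and write $Z,D,h,p,q$ for its parameters.

We claim that Top-$K$ makes exactly the following moves.

| Round | Moves | Number |
|---|---|---|
| each $\tau$ | The pulse at $\ell_{i,\tau}$ drops to 0. If $\tau<R$, it appears at $\ell_{i,\tau+1}$ with height $\gamma^\tau D_i$. | 2, or 1 if $\tau=R$ |
| each $\tau$ | The first nonzero entry in (b) drops from $Z_i$ to 0. | 1 |
| each $\tau$ | Each tap $(g,i,\tau)$ rises to $W_g(i,\tau)$. The previously raised taps return to rest. | $2G$ |
| each $\tau$ | Each filler $f>v(i,\tau)$ is updated. | $F-v(i,\tau)$ |
| 3 | Each loader of level $i+1$ rises to $c_j/\gamma$. | $M_{i+1}$ |
| 4 | These loaders return to rest, and their entries $x_j$ rise to $c_j$. | $2M_{i+1}$ |
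| $4+j$, for $1\le j<h$ | In all three chains of the top cell, $x_j$ drops to 0. | 3 |
| $4+j$, for $h\le j<L$ | In its long and main chains, $x_j$ drops to 0. In its main chain, $x_{j+1}$ rises to $\gamma^{j+1-h}Z$. | 3 |

By the definition of $v$, every round has $F+2G+3=K$ listed moves. We prove by induction on $\tau$ that these entries have the $K$ largest residuals in magnitude.

*Each listed move is a Bellman update.* For lines, taps and chains, this is immediate from Step 2. For a loader in round 3, the target is $(c_j-Z_{i+1})/\gamma+\gamma^3D_i=c_j/\gamma$. The target of $x_j$ in round 4 is then $c_j$.

*Exactly the listed fillers have nonzero residual.* At the start of round $\tau\ge2$, the value of $w_g$ is $W_g(i,\tau-1)$. At the start of round 1 it is 0. So all fillers have nonzero residual in rounds 1 and 2. For $\tau\ge3$, a filler $f$ reading $w_g$ has residual
$$\gamma\big(W_g(i,\tau-1)-W_g(i,\tau-2)\big).$$
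By (7), this is nonzero exactly when $v(i,\tau)\le g$. By the choice of $g$, that means $v(i,\tau)<f$.

*Unlisted residuals are small.* An unlisted entry with nonzero residual is a chain entry that holds its profile value, as does its predecessor if it has one. By Step 3, it is a trigger or its residual has magnitude at most 1. In both cases the magnitude is below $1/\gamma<3/2$.

*Listed residuals are larger.* By (6), pulses, taps and loaders move by at least 4. Fillers move by at least $2\gamma$. A drop of $x_j$ with $j\ge2$ has size at least $\sigma_2=1+\gamma$. A rise of $x_{j+1}$ in round $4+j$, with $j>h$, has size at least $\min\{\sigma_2,D-q\}$. All of these exceed $3/2$. Three cases remain.

1. In round 4, each rising entry moves by at least $q_{i+1,1}$. The unlisted triggers have level at most $i$, so they are smaller.
2. In round 5, the three drops in the top cell have size $p$. This exceeds every unlisted trigger.
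3. In round $4+h$, entry $x_{h+1}$ rises by $q$. The unlisted triggers belong to lexicographically smaller cells, so they are smaller.

This proves the claim. The inequalities are strict, so tie-breaking plays no role.

Let $i'$ be the level of the top cell. After round $R=4+(L-1)$, its main chain ends in the value $D_{i'}$. Its long chain has $(2R-4)-(L-1)=R$ nonzero entries, all equal to $Z_{i'}$. All remaining loaded cells have level at most $i'$. So the table is ready of type $i'$. We say that the top cell has been *released*.

In each round, the move in (b) shows $\|u_t\|\ge Z_n$, while $\|e_t\|<1/\gamma$. By (5), the round is $\alpha$-contractive.

#### Step 5: Starting and counting

Define $\phi(\ell_{0,1})=D_0$. Set $\phi=Z_1/\gamma$ on the states $s_2,\dots,s_R$ of the starter, and $\phi=0$ elsewhere. Start from $Q_0(s,a)=\phi(s)$.

Only entries of core states have nonzero residual, and there are at most $mA\le K$ of them. So the first round is lossless, and $Q_1=\mathcal TQ_0$. In this table:

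- the pulse at $\ell_{0,2}$ equals $\gamma D_0$;
- each tap $(g,0,1)$ equals $W_g(0,1)$;
- the starter entries $x_2,\dots,x_R$ equal $Z_1$;
- everything else is at rest.

This is the situation after round 1 of an episode of type 0, with the starter in role (b) and $Z_0:=Z_1$. Step 4 applies from here on.

The first episode loads all cells of level 1. Every episode releases the top cell. A release at level $i<n$ causes all $B$ cells of level $i+1$ to be loaded in the next episode, and these are released before any remaining cell of level at most $i$. So the releases follow a depth-first traversal of a $B$-ary tree of depth $n$.

Cell $(1,1)$ therefore remains loaded at the end of the first $(B-1)B^{n-1}$ episodes, and a top cell exists in each of them. These episodes contain $R(B-1)B^{n-1}\ge B^n$ rounds, all of them $\alpha$-contractive. At their end, an entry of cell $(1,1)$ equals $Z_1$, while its optimal value is 0. By Lemma 1, the error is at least $Z_1$ at all earlier times too.

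#### Step 6: Normalization

For an entry $(s,a)$ that reads $s'$, define
$$\tilde r(s,a)=\frac{r(s,a)+\gamma\phi(s')-\phi(s)}H .$$
We have $0\le\phi\le H$, and states with $\phi\ne0$ have only zero-reward actions. Hence $|\tilde r|\le1$ and $\|Q_0-Q^\star\|\le H$.

The map $\tilde Q(s,a)=(Q(s,a)-\phi(s))/H$ conjugates the two Bellman operators. It divides all residuals and errors by $H$, so it preserves the Top-$K$ choices and $\alpha$-contractivity. The new run starts from $\tilde Q_0=0$, and $\|\tilde Q^\star\|\le1$. Its error is at least $Z_1/H=1-\zeta>0.89$ for all $t\le B^n$. ∎

### A.4 Proof of Corollary 1

The upper bounds follow from Theorem 1. For the lower bounds, note that $m\ge\min\{\nu,1-\nu\}S-1$. So Theorem 2 gives $T_{1/2}=\Omega(S^n)$ whenever $n\ge1$.

In part 1, the hypothesis gives $n=\lfloor\kappa\rfloor$. For fixed $\kappa$, we have $1-\alpha\le\kappa(1-\gamma)/\gamma$, which tends to 0 as $\gamma\to1$.

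In part 2, if $\alpha\ge0.995$, then $n\ge\lfloor\kappa/2\rfloor$. Otherwise, apply Theorem 2 with parameter $0.995$. Its rounds are also $\alpha$-contractive, and its exponent is $\lfloor\gamma H/398\rfloor$. This is at least $\lfloor\kappa/400\rfloor$, because $\alpha\ge1/2$ implies $\kappa\le\gamma H$. ∎

### A.5 Proof of Proposition 1

Write $\Delta=\Delta_0$ and assume $\Delta>0$.

*Part 1.* Monotonicity of $\mathcal T$ gives $Q_t\le Q_{t+1}\le\mathcal TQ_t\le Q^\star$. So the entries move by at most $d\Delta$ in total. A round with $\|e_t\|>\Delta/(4H)$ moves them by more than $K\Delta/(4H)$. There are therefore at most $4Hd/K$ such rounds.

Every other round satisfies $\Delta_{t+1}-\Delta/4\le\gamma(\Delta_t-\Delta/4)$. The error never increases, so $\lceil2H\rceil$ of these rounds bring it to at most $\Delta/2$. The total is at most $7Hd/K$.

*Part 2.* Consider the rounds with $\Delta_t>\Delta/2$. Each moves one entry by more than $\Delta/(2H)$. Divide them into maximal phases in which the transmitted residual has constant sign. Within a phase, each entry moves monotonically in an interval of length $2\Delta$. So a phase has at most $4Hd$ rounds.

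Suppose a phase begins with residual norm $U$. Residuals of the opposite sign are dropped in its first round, so their magnitudes are at most $(1-\alpha)U$. By monotonicity of $\mathcal T$, this bound persists throughout the phase. The next phase therefore begins with norm at most $(1-\alpha)U$.

The norm starts at no more than $2\Delta$ and stays above $\Delta/(2H)$. So there are at most $1+\alpha^{-1}\ln4H$ phases. ∎
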